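# Exchanging Secondary for Primary Data in Regression with Multi-task Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-task Gaussian process (GP) regression, one expects the error on the primary task to fall when secondary observations are replaced by equally many primary ones. We show that this can fail, even with a correct prior and a common input density. We find the exact number of primary observations that suffices, for every covariance function and design, to replace a randomly chosen part of the secondary data. It depends on the task correlation $\rho$ and the signal-to-noise ratio $s$. The optimal error is monotone in the proportion of secondary data for all covariance functions if and only if $|\rho|s\le1$. For the learning curve, we prove failures with standard covariance functions, and we give the exact region of monotonicity for high-dimensional linear regression.

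## 1 Introduction

Chai [1] studied how data for a secondary task reduce the error of a multi-task GP [2] on a primary task. His parameters are the task correlation $\rho$ and the proportion $\pi_S$ of secondary data. He takes it as evident that a smaller $\pi_S$ is better, and his bounds confirm that $\pi_S=0$ is best. Ashton and Sollich [3] approximated the learning curve for any number of tasks, and Letham and Bakshy [4] applied Chai's lower bound to combined online and simulated experiments. We know of no work that asks whether the error is in fact monotone in $\pi_S$.

Other reversals are known in transfer learning. Source data can harm an estimator that is not Bayes optimal [5], and they can outperform target data when their inputs are distributed differently [6]. Neither cause is present here. The cause is instead that observations of the same task can cancel an unwanted component exactly, while observations of different tasks cannot. Such complementarity between Gaussian signals is familiar in economics [7].

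We determine when this effect can outweigh the greater relevance of primary data. Section 3 gives a necessary and sufficient exchange rate between the two kinds of data, for every finite sample size. Section 4 shows that $|\rho|s\le1$ is the exact condition for the optimal error. Section 5 treats the learning curve. For a differentiable process with low noise and highly correlated tasks, purely secondary data beat every proper mixture of the same size. For high-dimensional linear regression, monotonicity is guaranteed for all $s$ exactly when $\rho^2\le1/2$, and for all $\rho$ exactly when $s\le7+4\sqrt3$.

## 2 Preliminaries and problem statement

### 2.1 Multi-task GP regression model and setup

The primary function $f_T$ and the secondary function $f_S$ are jointly Gaussian with zero mean. Each has covariance function $k^{\mathrm x}$, and their cross-covariance is $\rho k^{\mathrm x}$. They are observed at $n_T$ locations $X_T$ and $n_S$ locations $X_S$, with repetitions allowed and independent Gaussian noise of variance $\sigma_{\mathrm n}^2$. Let $n=n_T+n_S$ and $\pi_S=n_S/n$. The sign of $\rho$ is immaterial, so we take $0<\rho<1$ and put

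$$\delta=1-\rho^2,\qquad \beta=\delta/\rho^2 .$$

The *signal-to-noise ratio* (SNR) is at most $s$ if $k^{\mathrm x}(x,x)\le s\sigma_{\mathrm n}^2$ for all $x$. Except in sections 5.1 and 5.2, we rescale so that $\sigma_{\mathrm n}^2=1$. Angle brackets denote expectation over the functions and the noise, and $\mathbb E$ denotes expectation over random designs.

### 2.2 Generalization errors, learning curves and optimal errors

Let $\sigma_T^2(x_*,X_T,X_S)$ be the posterior variance of $f_T(x_*)$. This is also the least mean squared error of a linear predictor. Its average over $x_*\sim p$ is the *generalization error*. Averaging further over i.i.d. training locations from $p$ gives the *learning curve* $\epsilon_T^{\mathrm{avg}}(n_T,n_S)$. Taking the infimum over training locations instead gives the *optimal error* $\epsilon_T^{\mathrm{opt}}(n_T,n_S)$.

**Problem statement** Call an error *monotone* if, at each fixed $n$, it is non-decreasing in $\pi_S$. We ask when these errors are monotone and, more generally, how many primary observations compensate for a given loss of secondary ones.

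### 2.3 Known bounds and a two-by-two identity

Propositions 1 and 5a of [1] imply

$$\sigma_T^2(x_*,X_T\cup X_S,\emptyset)\le\sigma_T^2(x_*,X_T,X_S),\tag{1}$$

$$\delta\,\sigma_T^2(x_*,X_T,\emptyset)\le\sigma_T^2(x_*,X_T,X_S)\le\sigma_T^2(x_*,X_T,\emptyset).\tag{2}$$

Let $u_T,u_S\in\mathbb R^2$ be unit vectors with inner product $\rho$, and let $P_\tau=u_\tau u_\tau^{\mathrm T}$ for $\tau\in\{T,S\}$. Direct inversion gives

$$u_T^{\mathrm T}(I+aP_T+bP_S)^{-1}u_T=\frac{1+\delta b}{1+a+b+\delta ab}.\tag{3}$$

## 3 Generalization error

We begin with an example. Suppose that a function takes the values $z+\eta\theta$ and $-z+\eta\theta$ at two locations, where $z$ has variance 10, $\theta$ has variance 1 and $\eta$ is small. We want to predict the primary task's $\theta$, and $\rho^2=1/2$. Two secondary observations reduce its variance by about $\eta^2$, because their sum is free of $z$. If one of them is replaced by a primary observation, the cancellation is lost and the reduction drops to about $0.37\eta^2$.

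Section 3.1 extends this example to $m$ locations, and section 3.2 shows that the extension is the worst case.

### 3.1 A process whose nuisance component sums to zero

On the input space $\{0,1,\dots,m\}$, let $k^{\mathrm x}$ be the covariance function of

$$f(0)=\eta^2\theta,\qquad f(i)=z_i+\eta\theta\quad(1\le i\le m),\tag{4}$$

where $\theta\sim\mathcal N(0,1)$ and $z\sim\mathcal N\big(0,c(I-\mathbf 1\mathbf 1^{\mathrm T}/m)\big)$ are independent and $c>0$. The two tasks' copies of $\theta$ can be written as $u_\tau^{\mathrm T}\vartheta$ with $\vartheta\sim\mathcal N(0,I_2)$. For a given design, let $L_i$ be the sum of the matrices $P_\tau$ over the observations at location $i$, and let

$$J=\sum_{i=1}^m L_i(I+cL_i)^{-1}.$$

Each summand is less than $I/c$, so $I-cJ/m$ is positive definite.

**Proposition 1.** *The posterior precision of $\vartheta$ is $I+\eta^2J(I-cJ/m)^{-1}+\eta^4L_0$. Hence, as $\eta\to0$, the posterior variance of $f_T(0)$ is $\eta^4[1-\eta^2F(J)+O(\eta^4)]$, where*

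$$F(J)=\frac mc\left[u_T^{\mathrm T}(I-cJ/m)^{-1}u_T-1\right].$$

*Proof.* Let $\Phi$ have a row $u_\tau^{\mathrm T}$ for each observation at the locations $1,\dots,m$, and let $\Phi_i$ consist of the rows for location $i$. These observations equal $\eta\Phi\vartheta$ plus an independent vector with covariance $C=C_0-(c/m)\Phi\Phi^{\mathrm T}$, where $C_0$ is block diagonal with blocks $I+c\Phi_i\Phi_i^{\mathrm T}$.

Since $\Phi_i^{\mathrm T}\Phi_i=L_i$, we have $\Phi^{\mathrm T}C_0^{-1}\Phi=J$. Thus $CC_0^{-1}\Phi=\Phi(I-cJ/m)$, which gives $\Phi^{\mathrm T}C^{-1}\Phi=J(I-cJ/m)^{-1}$. The observations at $0$ add $\eta^4L_0$ to the precision. Expanding the inverse in $\eta$ finishes the proof. □

### 3.2 The exchange rate

To *promote* a secondary observation is to replace it by a primary observation at the same location. Let $n_S=m\ge2$, and let $j\ge1$ and $l\ge0$ satisfy $j+l\le m$. A *$(j,l)$-exchange* promotes $j$ of the secondary observations, keeps $l$ and discards the rest, with the three groups chosen uniformly at random. Define

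$$c=\frac{sm}{m-1},\qquad \gamma=\frac{\delta c}{1+c},\qquad R=\frac{\rho^2}{(1-\gamma)(1-\gamma l/m)}.\tag{5}$$

**Theorem 2.**

*(a) Suppose $j\ge R(m-l)$. For every covariance function with SNR at most $s$, and all $X_T$, $X_S$ and $x_*$, the expected posterior variance after a $(j,l)$-exchange is at most the posterior variance before it. This remains true if the secondary observations come from several tasks with any task correlation matrix, provided that each has correlation at most $\rho$ in absolute value with $T$.*

*(b) Suppose $j<R(m-l)$. There is a two-task problem with SNR at most $s$ in which every outcome of the exchange strictly increases the posterior variance.*

*Proof.* Put $q=j/m$, $r=l/m$ and

$$H(q,r)=q+\frac{\rho^2r}{1-\gamma r}.$$

The condition $j\ge R(m-l)$ is equivalent to $H(q,r)\ge H(0,1)$.

(a) We reweight the old predictor, adapting the idea of Horvitz and Thompson [8]. Let $(a_i)$ be a uniformly random permutation of $m$ fixed numbers with mean $\bar a$. Its covariance matrix is $\frac{m}{m-1}\operatorname{var}(a_1)(I-\mathbf 1\mathbf 1^{\mathrm T}/m)$. So, for random variables $Z,Z_1,\dots,Z_m$ independent of the permutation,

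$$\mathbb E\Big\langle\Big(Z-\sum_i a_iZ_i\Big)^2\Big\rangle\le\Big\langle\Big(Z-\bar a\sum_i Z_i\Big)^2\Big\rangle+\frac{m\operatorname{var}(a_1)}{m-1}\sum_i\langle Z_i^2\rangle.\tag{6}$$

Write the $i$th secondary observation as $y_i=\rho_if_T(x_i)+g_i+\xi_i$. Here $|\rho_i|\le\rho$, $\xi_i$ is the noise, the vector $(g_i)$ is independent of $f_T$, and $\langle g_i^2\rangle\le(1-\rho_i^2)s$. Let $w_i$ be the weight of $y_i$ in the posterior mean before the exchange. Let $Z$ be $f_T(x_*)$ minus the terms of that mean which involve primary observations. By independence, the old posterior variance is

$$v=\Big\langle\Big(Z-\sum_i w_i\rho_if_T(x_i)\Big)^2\Big\rangle+\Big\langle\Big(\sum_i w_ig_i\Big)^2\Big\rangle+\sum_i w_i^2.\tag{7}$$

Fix $B\in[0,1]$. If $r=0$, take $B=0$ and omit the terms with denominator $r$. After the exchange, leave the old primary weights unchanged. Give a promoted observation the weight $\rho_iw_i(1-B)/q$, and a kept one the weight $w_iB/r$. Set

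$$(a_i,b_i)=\Big(\frac{1-B}{q},\,0\Big),\quad\Big(\frac Br,\,\frac Br\Big),\quad(0,0)$$

for promoted, kept and discarded observations respectively. Then $\bar a=1$ and $\bar b=B$. The new residual is

$$Z-\sum_i a_iw_i\rho_if_T(x_i)-\sum_i b_iw_ig_i$$

plus independent noise of variance $\sum_i w_i^2[\rho_i^2a_i^2+(1-\rho_i^2)b_i^2]$. Apply (6) to each of the two sums and use $B\le1$. The new posterior variance $v'$ then satisfies

$$\mathbb Ev'\le v+\sum_iw_i^2\left[\rho_i^2U+(1-\rho_i^2)V-1\right],\tag{8}$$

where $U=(1+c)\,\mathbb Ea_1^2-c$ and $V=(1+c)\,\mathbb Eb_1^2-cB^2$.

We have $U\ge1$. So if $\rho^2U+\delta V\le1$, then $V\le1\le U$, and every bracket in (8) is non-positive. Substitution gives

$$\frac{\rho^2U+\delta V-1}{1+c}=\frac{\rho^2(1-B)^2}{q}+\frac{(1-\gamma r)B^2}{r}-(1-\gamma).$$

The minimum over $B\in[0,1]$ is $\rho^2/H(q,r)-\rho^2/H(0,1)$, which is non-positive by assumption.

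(b) Use the process (4), with $x_*=0$, no primary data, and one secondary observation at each of $1,\dots,m$. After any outcome of the exchange, $J=m(qP_T+rP_S)/(1+c)$. The original design is the case $(q,r)=(0,1)$. By (3),

$$u_T^{\mathrm T}(I-cJ/m)^{-1}u_T=\Big[1-\frac{c}{1+c}H(q,r)\Big]^{-1}.$$

Since $H(q,r)<H(0,1)$, the exchange strictly lowers $F$. This persists if $c$ is made slightly smaller than its value in (5). Then $k^{\mathrm x}(i,i)=c(1-1/m)+\eta^2\le s$ for small $\eta$, and Proposition 1 gives the claim. □

Thus $R$ is the guaranteed price of a secondary observation in primary ones, as long as $R\le1$. It tends to $\rho^2$ as $s\to0$. It grows with $l$, so the first secondary observations to be given up are the most expensive. For a small exchange from a large sample, it approaches

$$\left(\frac{\rho(1+s)}{1+\rho^2s}\right)^2,$$

which reaches one at $\rho s=1$.

**Corollary 3.** *Let the SNR be at most $s$. Promoting all but $l$ of $m$ secondary observations, chosen at random, does not increase the expected generalization error if*

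$$\frac{l}{m-1}\le\frac{1+s}{s(1+\rho^2s)}.$$

*If $\rho s\le1$, this covers every $l<m$. If $\rho s>1$, then for all large $m$ there is a problem in which each single promotion increases the generalization error.*

*Proof.* Take $j=m-l$. The condition $R\le1$ rearranges to $l/(m-1)\le(1+c)/[s(1+\rho^2c)]$. The right side increases with $c$, and $c$ decreases to $s$ as $m\to\infty$. At $c=s$ it is at least one exactly when $\rho s\le1$. Now integrate Theorem 2a over $x_*$, or use Theorem 2b with $p$ concentrated at $0$. □

### 3.3 The size of a reversal

**Proposition 4.** *With SNR at most $s$, random promotion multiplies the expected posterior variance by at most*

$$\min\{1+\delta s/2,\ 1/\delta\}\le1+\sqrt{s/2}.$$

*For every $s>1$, there are a $\rho$ and a problem for which the factor is at least $\sqrt s/10$.*

*Proof.* By (1) we may assume $m\ge2$, so $c\le2s$. In (8), take $q=1-r$ and $B=r$. Then $U=1$ and $V=r+cr(1-r)\le1+s/2$. Also $\sum_i w_i^2\le v$ by (7). This gives the factor $1+\delta s/2$. The factor $1/\delta$ follows from (2), since the new data contain $X_T$. The displayed inequality follows by comparing $\delta$ with $\sqrt{2/s}$.

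For the example, use (4) with $m=2$, $c=s$, $\delta=s^{-1/2}$ and $\eta^2=\sqrt s/2$. With secondary observations at $1$ and $2$, the precision of $\vartheta$ is $I+\sqrt sP_S$. By (3), the posterior variance of $u_T^{\mathrm T}\vartheta$ is then $2/(1+\sqrt s)$. After one promotion, the largest eigenvalue of the precision is

$$1+\frac{\eta^2(1+\rho)}{1+s(1-\rho)/2}\le5,$$

where we used $1-\rho\ge\delta/2$. So the variance is now at least $1/5$. □

## 4 Optimal error

One might hope to avoid a reversal by choosing all the locations afresh after the exchange. This does not move the threshold.

**Theorem 5.** *The optimal error is monotone for every $p$ and every covariance function with SNR at most $s$ if and only if $\rho s\le1$.*

*Proof.* Let $\rho s\le1$. By Corollary 3, or by (1) if $n_S=1$, every design has a single promotion that does not increase its generalization error. Taking the infimum over designs gives monotonicity.

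Let $\rho s>1$. Use (4) with $c=s$ and $m=n$, and concentrate $p$ at $0$. The SNR is at most $s$ for small $\eta$. One secondary observation at each of $1,\dots,m$ gives $J_0=mP_S/(1+s)$.

Now take any design with one primary and $m-1$ secondary observations. A location $i\ge1$ holding $t$ secondary observations and nothing else contributes $tP_S/(1+st)\preceq tP_S/(1+s)$ to $J$. There are two cases.

- If the primary observation does not share a location $i\ge1$ with a secondary one, then $J\preceq J_0+E_1$, where $E_1=(P_T-P_S)/(1+s)$.
- If it does, that location contributes at most $I/s$, and at most $m-2$ secondary observations lie elsewhere. Then $J\preceq J_0+E_2$, where $E_2=I/s-2P_S/(1+s)$.

The function $F$ is increasing in the positive semi-definite order. Since $(I-sJ_0/m)^{-1}=I+sP_S$, we have for each fixed $E$

$$\lim_{m\to\infty}\left[F(J_0+E)-F(J_0)\right]=u^{\mathrm T}Eu,\qquad u=u_T+s\rho\,u_S.$$

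Here $u^{\mathrm T}u_T=1+\rho^2s$, $u^{\mathrm T}u_S=\rho(1+s)$ and $u^{\mathrm T}u=1+2\rho^2s+\rho^2s^2$. Hence

$$u^{\mathrm T}E_1u=\frac{\delta(1-\rho^2s^2)}{1+s}<0,\qquad u^{\mathrm T}E_2u=\frac{1-\rho^2s^2}{s}<0.$$

Fix $m$ so large that $F(J)<F(J_0)$ in both cases. There are finitely many designs, so Proposition 1 gives $\epsilon_T^{\mathrm{opt}}(1,m-1)>\epsilon_T^{\mathrm{opt}}(0,m)$ for small $\eta$. □

## 5 Learning curve

An exchange applied to i.i.d. locations leaves them i.i.d. So Theorem 2a and (1) give the following.

**Corollary 6.** *Let the SNR be at most $s$. If $l<m$ and $R(m-l)\le j\le m-l$, then $\epsilon_T^{\mathrm{avg}}(n_T+j,l)\le\epsilon_T^{\mathrm{avg}}(n_T,m)$. If $\rho s\le1$, the learning curve is monotone. Both statements also hold when the test density differs from the training density.*

The counterexamples so far use a specially arranged design. We now show that reversals also occur with i.i.d. inputs, a common density and standard covariance functions.

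### 5.1 Highly correlated tasks

Let $k^{\mathrm x}(x,x)=k_{**}$ be constant, and fix $n\ge2$. For a single-task GP on $n$ locations, let $C$ be the covariance matrix of the noisy observations, and let $w=C^{-1}k_*^{\mathrm x}$ be the prediction weights at $x_*$. Averaging over all $n+1$ locations, define

$$G=\mathbb E[w^{\mathrm T}Cw],\qquad W=(k_{**}+\sigma_{\mathrm n}^2)\,\mathbb E\|w\|^2.$$

The quantity $G$ is the average reduction in variance, so $G\le k_{**}$.

**Proposition 7.** *As $\rho\to1$,*

$$\epsilon_T^{\mathrm{avg}}(n-m,m)=\epsilon_T^{\mathrm{avg}}(n,0)+\beta\,\frac{m(m-1)G+m(n-m)W}{n(n-1)}+O(\beta^2).$$

*For $\rho$ near one, the learning curve at this $n$ is therefore monotone if $0<W<2G$, and not monotone if $W>2G$. If $W>nG$, then $\epsilon_T^{\mathrm{avg}}(n-m,m)>\epsilon_T^{\mathrm{avg}}(0,n)$ for every $0<m<n$.*

*Proof.* Let $\Pi$ be the coordinate projection onto the secondary observations. Equation (12) of [1] states that

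$$\sigma_T^2=k_{**}-(k_*^{\mathrm x})^{\mathrm T}(C+\beta\,\Pi C\Pi)^{-1}k_*^{\mathrm x}.$$

The first-order term in $\beta$ is $\beta\,w^{\mathrm T}\Pi C\Pi w$. The remainder is uniform in the locations because $\sigma_{\mathrm n}^2I\preceq C\preceq(nk_{**}+\sigma_{\mathrm n}^2)I$. By exchangeability, the diagonal terms of $w^{\mathrm T}\Pi C\Pi w$ average to $\frac mnW$, and the off-diagonal terms to $\frac{m(m-1)}{n(n-1)}(G-W)$. This proves the expansion.

The increment of the coefficient of $\beta$ from $m-1$ to $m$ is affine in $m$. It equals $W/n$ at $m=1$ and $(2G-W)/n$ at $m=n$. Finally, the coefficient at $0<m<n$ exceeds that at $n$ when $mW>(n+m-1)G$, which follows from $W>nG$. □

So reversals are caused by large prediction weights. A smooth process produces these whenever two nearby observations are differenced to estimate a slope.

**Proposition 8.** *Let $k^{\mathrm x}$ be a non-zero stationary covariance function on $\mathbb R$ with a spectral density of finite second moment. Let $p$ be bounded away from zero on some open interval, and let $n\ge2$. For all sufficiently small $\sigma_{\mathrm n}^2$, and then all $\rho$ sufficiently near one, $n$ secondary observations give a smaller average error than every proper mixture of size $n$.*

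*Proof.* By Proposition 7, it suffices to show that $W\to\infty$ as $\sigma_{\mathrm n}^2\to0$. By Fatou's lemma, it suffices to show that the noise-free weights satisfy $\mathbb Ew_2^2=\infty$.

The process is mean square differentiable. Its values and derivatives at distinct points are linearly independent, because a non-trivial exponential polynomial cannot vanish on a set of frequencies of positive measure.

Fix $x_*$ and distinct $x_1,x_3,\dots,x_n$ in the interval. Write the noise-free predictor in terms of $f(x_1),f(x_3),\dots,f(x_n)$ and the divided difference of $f$ at $x_1,x_2$. The coefficient of the divided difference is $(x_2-x_1)w_2$. As $x_2\to x_1$, it converges to the coefficient $\chi$ of $f'(x_1)$ in the regression of $f(x_*)$ on $f(x_1),f'(x_1),f(x_3),\dots,f(x_n)$.

The function $\chi$ is continuous, and $\partial\chi/\partial x_*=1$ at $x_*=x_1$. It is therefore non-zero on a non-empty open set of $(x_*,x_1,x_3,\dots,x_n)$. On this set, $\int w_2^2\,p(x_2)\,\mathrm dx_2=\infty$. □

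This covers the squared exponential covariance function and every differentiable Matérn process.

### 5.2 Arbitrary task correlation

With a suitable input density, no correlation is weak enough to prevent a reversal, and the limit set by (2) is approached.

**Proposition 9.** *Let $k^{\mathrm x}(x,x')=\exp[-(x-x')^2/2]$ and $0<\rho<1$. Taking the supremum over densities $p$, noise variances and even $n\ge4$,*

$$\sup\ \frac{\epsilon_T^{\mathrm{avg}}(n/2,n/2)}{\epsilon_T^{\mathrm{avg}}(2,n-2)}=\frac1{1-\rho^2}.$$

*Proof.* By (2), the numerator is at most $\epsilon_T^{\mathrm{avg}}(2,0)$ and the denominator is at least $\delta\,\epsilon_T^{\mathrm{avg}}(2,0)$. This gives the upper bound.

For the lower bound, let $p$ place mass $1-\varepsilon$ uniformly on $[0,h]$ and mass $\varepsilon$ uniformly on $[a,a+h]$, where $a^2=3n/4$. Expand

$$e^{x^2/2}f_\tau(x)=\sum_{i\ge0}\zeta_{\tau i}\,x^i/\sqrt{i!},$$

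where the pairs $(\zeta_{Ti},\zeta_{Si})$ are independent, with unit variances and correlation $\rho$. Take $2\le n_T\le n_S$. Let $\sigma_{\mathrm n}^2\to0$ and then $h\to0$.

At a test location in $[0,h]$, the noise-free error is at most $h^2$ unless every primary location lies in the other interval. That event has probability at most $\varepsilon^2$.

Now take a test location in $[a,a+h]$. With probability at least $1-n\varepsilon$, all training locations lie in $[0,h]$. The successive divided differences of $e^{x^2/2}f_\tau(x)$ then converge in mean square to $\zeta_{\tau i}/\sqrt{i!}$ for $i<n_\tau$. These limits are linearly independent, so the posterior variance converges to that of $f_T(a)$ given them. This is

$$e(n_T,n_S)=\delta\Pr(Y\ge n_T)+\rho^2\Pr(Y\ge n_S),\qquad Y\sim\mathrm{Poisson}(a^2).$$

The limiting learning curve is thus $\varepsilon\,e(n_T,n_S)+O(\varepsilon^2)$ at fixed $n$. Let $\varepsilon\to0$ and then $n\to\infty$. We get $e(n/2,n/2)\to1$ and $e(2,n-2)\to\delta$. □

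### 5.3 The exact boundary for high-dimensional linear regression

Let $k^{\mathrm x}(x,x')=x^{\mathrm T}x'$ on $\mathbb R^d$, with $x\sim\mathcal N(0,\Lambda_d/d)$ and $\sigma_{\mathrm n}^2=1$. Suppose that the norms of $\Lambda_d$ are bounded and that their eigenvalue distributions converge to $\nu$. Then $k^{\mathrm x}(x,x)$ concentrates at $s=\int\kappa\,\mathrm d\nu(\kappa)$, which we assume is positive. Let $d\to\infty$ with $n_\tau/d\to\alpha_\tau>0$.

We use a special case of [9, Theorem 1]. Let $\phi_i\sim\mathcal N(0,\Theta_i/D)$, for $i\le n$, be independent vectors in $\mathbb R^D$, where $n/D$ has a positive limit. Let the $\Theta_i$ and $Q$ be deterministic with uniformly bounded norms. Then, almost surely,

$$\frac1D\operatorname{tr}Q\Big(I+\sum_i\phi_i\phi_i^{\mathrm T}\Big)^{-1}-\frac1D\operatorname{tr}Q\Gamma\to0,\qquad\Gamma=\Big(I+\frac1D\sum_i\frac{\Theta_i}{1+e_i}\Big)^{-1},$$

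where the $e_i$ are the unique non-negative solution of $e_i=\frac1D\operatorname{tr}\Theta_i\Gamma$.

Our features are $u_\tau\otimes x$. So we take $D=2d$ and $\Theta_i=2P_\tau\otimes\Lambda_d$, and the choice $Q=2P_T\otimes\Lambda_d$ gives the generalization error. By (3), the limiting equations are

$$\alpha_\tau=h_\tau(1+e_\tau),\qquad e_T=\int\frac{\kappa(1+\delta b)}{\Delta}\,\mathrm d\nu,\qquad e_S=\int\frac{\kappa(1+\delta a)}{\Delta}\,\mathrm d\nu,\tag{9}$$

where $a=\kappa h_T$, $b=\kappa h_S$ and $\Delta=1+a+b+\delta ab$. These are the equations proposed as an approximation in [3].

As a function of $(\log h_T,\log h_S)$, the pair $(\alpha_T,\alpha_S)$ is the gradient of $h_T+h_S+\int\log\Delta\,\mathrm d\nu$. This function has a positive definite Hessian, so the map $h\mapsto\alpha$ is injective with a smooth inverse. The finite-$d$ solutions are bounded, and their limit points solve (9). Hence the map is onto the open quadrant, and $\epsilon_T^{\mathrm{avg}}\to e_T$ by bounded convergence.

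**Theorem 10.** *The limiting learning curve $e_T$ is monotone for every spectrum $\nu$ of mean $s$ if and only if*

$$(\beta+2t)(1+st^2)\ge(1+s)t^2\qquad\text{for all }0<t<1.\tag{10}$$

*If (10) fails, monotonicity fails already for isotropic inputs.*

*Proof.* Put $\mathrm d\mu=\kappa\Delta^{-2}\mathrm d\nu$, let $\mu_0$ be its total mass, and define

$$M_T=\int\kappa(1+\delta b)^2\,\mathrm d\mu,\qquad M_S=\rho^2\int\kappa\,\mathrm d\mu,$$

$$N_T=\int[\rho^2+\delta(1+b)^2]\,\mathrm d\mu,\qquad N_S=\int[\rho^2+\delta(1+a)^2]\,\mathrm d\mu.$$

Differentiating (9) gives $\partial e_T/\partial h_\tau=-M_\tau$ and $\partial e_S/\partial h_T=-M_S$. Moreover,

$$e_T-h_TM_T=\int(1+\delta b)(1+b)\,\mathrm d\mu=N_T+h_SM_S.$$

Together with the corresponding identity for $e_S$, this yields

$$\frac{\partial\alpha}{\partial h}=\begin{pmatrix}1+N_T+h_SM_S&-h_TM_S\\-h_SM_S&1+N_S+h_TM_S\end{pmatrix}.$$

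The determinant is positive. The direction $\mathrm d\alpha=(-1,1)$, which increases $\pi_S$, therefore corresponds to a positive multiple of $\mathrm dh=(-(1+N_S),\,1+N_T)$. Monotonicity is thus equivalent to

$$\frac{M_T}{M_S}\ge\frac{1+N_T}{1+N_S}\qquad\text{for all }h_T,h_S>0.\tag{11}$$

Let a bar denote the average under $\mu/\mu_0$, and define $t\in(0,1)$ by $t^{-2}=\overline{(1+b)^2}$. The Minkowski and Cauchy–Schwarz inequalities give

$$\frac1t-1\le\big(\overline{b^2}\big)^{1/2}\le\overline{b^2}\big/\,\overline b.$$

Jensen's inequality for the probability measure proportional to $b\,\mathrm d\mu$ then gives

$$\frac{M_T}{M_S}\ge\frac{\big(1+\delta\,\overline{b^2}/\,\overline b\big)^2}{\rho^2}\ge\frac{(\delta+\rho^2t)^2}{\rho^2t^2}.\tag{12}$$

Since $\Delta\ge1+b$, we have $\mu_0/t^2=\int(1+b)^2\,\mathrm d\mu\le s$. Also $N_S\ge\mu_0$. Hence

$$\frac{1+N_T}{1+N_S}\le\frac{1+\mu_0(\rho^2+\delta/t^2)}{1+\mu_0}\le\frac{1+\delta s+\rho^2st^2}{1+st^2},\tag{13}$$

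because the middle expression increases with $\mu_0$. Finally,

$$(\delta+\rho^2t)^2(1+st^2)-\rho^2t^2(1+\delta s+\rho^2st^2)=\delta\rho^2\left[(\beta+2t)(1+st^2)-(1+s)t^2\right].$$

So (10) implies (11).

Conversely, suppose that (10) fails at some $t$. Let $\nu$ be the point mass at $s$, and take $h_S=(1/t-1)/s$. At $h_T=0$, both (12) and (13) are equalities. By continuity, (11) fails for small $h_T>0$. □

**Corollary 11.** *Condition (10) holds for all $s$ if and only if $\rho^2\le1/2$. It holds for all $\rho$ if and only if $s\le7+4\sqrt3\approx13.93$.*

*Proof.* If $\beta\ge1$, the left side of (10) exceeds $1+st^2$, so (10) holds. If $\beta<1$, it fails for $t<(1-\beta)/2$ and large $s$.

It holds for all $\beta>0$ exactly when $2/t+2st\ge1+s$ on $(0,1)$. This is immediate for $s\le1$. For $s>1$, the minimum of the left side is $4\sqrt s$, which gives $\sqrt s\le2+\sqrt3$. □

For example, at $s=20$, the choice $t=1/4$ shows a reversal whenever $\rho^2>12/13$.

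The effect can be large. Take isotropic inputs with $\alpha_T+\alpha_S=1$, and let $s\to\infty$. For an even mixture, (9) gives $a=b\to\delta^{-1/2}$ and $e_T/s\to\sqrt\delta/2$. At the endpoint $\pi_S\to1$, it gives $b\to\infty$ and $e_T/s\to\delta$. With $\rho^2=0.99$, replacing half of the secondary data by primary data makes the error five times larger.

**Conclusions** Primary data are not always a good substitute for secondary data. Theorem 2 gives the exact worst-case rate at which they can be substituted, and $|\rho|s\le1$ is the exact monotonicity condition for random promotion and for the optimal error. For the i.i.d. learning curve, this condition is sufficient for every covariance function, and (10) is exact for high-dimensional linear regression. We have not determined the exact region for the i.i.d. learning curve over all bounded covariance functions. Proposition 9 shows that it is strictly smaller than the region (10).
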